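# Bridge Functions for Nonlinear Factor Models in Short Panels: A Sharp Threshold at $2r+1$ Periods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study average causal effects in panels with a fixed number of periods. Untreated outcomes are unknown nonlinear functions of an $r$-dimensional unmeasured confounder, plus errors of unknown distribution. Such a model is in general a linear factor model of infinite rank. We prove a sharp threshold for almost all factor functions in several classes, including infinite-dimensional classes of entire functions that are dense among continuous functions. With $2r+1$ pre-treatment periods, bridge functions exist for every error distribution with an exponential moment. Given equally many post-treatment periods, a regularized GMM estimator converges at rate $N^{-1/2+o(1)}$ under arbitrary selection on the confounder, without knowledge of $r$. When the treatment odds are as smooth as the factor functions, a debiased version is $\sqrt N$-consistent and asymptotically normal. With $2r$ or fewer pre-treatment periods and Gaussian errors, there is no bridge function and the minimax rate is slower than every power of $N$, even if the factor functions and the error distribution are known.

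## 1 Introduction

Repeated observations on the same units can reveal enough about an unmeasured confounder to remove its effect. Difference-in-differences does so with two periods when the confounder enters additively. Imbens, Kallus and Mao (2021), henceforth IKM, showed that a fixed number of periods also suffices under a linear factor model with $r$ confounders. Their tool is a *bridge function*, a function of pre-treatment outcomes that has the same conditional mean given the confounders as the missing counterfactual. It exists with $r$ pre-treatment periods, and it can be learned from the control units with $r$ post-treatment periods.

Linearity is essential to that argument. If outcomes depend nonlinearly on the confounders, each nonlinear term counts as another factor, and the rank can exceed any number of periods. Known $\sqrt N$ results for nonparametric factor models either let the number of periods grow or assume that certain ill-posed integral equations have well-behaved solutions. There is reason to doubt the latter assumption. With Gaussian errors the problem resembles deconvolution, where logarithmic rates are typical (Carroll and Hall, 1988).

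In this paper, we determine how many pre-treatment periods a generic nonlinear factor model needs. The answer is $2r+1$, whatever the linear rank of the model.

1. With $2r+1$ pre-treatment periods, bridge functions exist and have finite moments of all orders. They are never unique.
2. With $2r+1$ post-treatment periods as well, one estimator attains the rate $N^{-1/2+o(1)}$ under any selection on the confounders. Under smooth selection, a debiased estimator attains $N^{-1/2}$ and has Wald confidence intervals.
3. With at most $2r$ pre-treatment periods and Gaussian errors, no bridge function exists and no polynomial rate is attainable, however many post-treatment periods there are.

The threshold comes from *complex* values of the confounder. Averaging over Gaussian noise produces entire functions, so the bridge equation continues to complex arguments. It has no solution if two complex confounder values give the same pre-treatment means but different counterfactual means. Pairs of values have $2r$ degrees of freedom, so such collisions generically occur with $2r$ periods and disappear with $2r+1$.

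The main work is the converse. When there are no collisions, rapid growth of the factor functions in complex directions makes the counterfactual mean an entire function of the pre-treatment means. This function grows barely faster than a polynomial, so it can be deconvolved at finite cost.

Section 2 gives the model, an example, and a review of earlier work. Section 3 proves the threshold for bridge functions and identifies the causal effect. Section 4 presents the estimators, the confidence intervals and the lower bound. Section 5 discusses extensions and limitations, and Section 6 concludes. All proofs are in the appendices.

## 2 Problem Setup

We use the sampling design of IKM. There are $N$ i.i.d. units observed in periods $-T_0,\dots,T_1$. Units with $A=1$ are treated from period $0$ on, and units with $A=0$ are never treated. We observe $Y_t=Y_t(1)$ if $A=1$ and $t\ge0$, and $Y_t=Y_t(0)$ otherwise. The subscripts $\mathrm{pre}$ and $\mathrm{post}$ collect the periods $t<0$ and $t>0$, and $O=(A,Y_{\mathrm{pre}},Y_0,Y_{\mathrm{post}})$. The average effect on the treated is $\mathbb E[Y_0\mid A=1]-\gamma^*$, so our target is
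$$\gamma^*=\mathbb E[Y_0(0)\mid A=1].$$

An entire function is called *real* if it is real at real arguments.

**Assumption 1 (Nonlinear Factor Model).** For every $t$,
$$Y_t(0)=f_t(U)+\epsilon_t ,$$
where $U\in\mathbb R^r$ is unobserved, $|U|\le R_U$, and $f_t$ is an unknown real entire function. The vector $\epsilon=(\epsilon_t)$ has mean zero, is independent of $(U,A)$, and satisfies $\mathbb E e^{c|\epsilon|}<\infty$ for some $c>0$. Moreover $\epsilon_{\mathrm{post}}\perp(\epsilon_{\mathrm{pre}},\epsilon_0)$.

The last condition is the serial independence condition of IKM. Dependence within each of the two blocks is unrestricted, and the characteristic function of $\epsilon$ may vanish. Let $F_a$ be the law of $U$ given $A=a$.

**Assumption 2 (Variation among Controls).** We have $0<\mathbb P(A=1)<1$, and $F_0$ dominates a positive multiple of Lebesgue measure on some cube.

Our results rest on deterministic conditions on the $f_t$, given in Section 3. To say that these conditions are typical, we draw the factor functions at random and then hold them fixed.

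**Definition 1 (Generic Factor Functions).** Let
$$f_t(u)=\sum_{\alpha\in\mathbb N^r}V_{t,\alpha}\,\phi_\alpha(u),\qquad V_{t,\alpha}\ \text{i.i.d. standard normal},$$
with one of the following designs:

- **(P) Polynomials:** $\phi_\alpha(u)=u^\alpha\,\mathbf 1\{|\alpha|\le D\}$, for any $D\ge3$.
- **(S) Power series:** $\phi_\alpha(u)=u^\alpha/(\alpha!)^{\varsigma}$, for any $\varsigma>0$.
- **(C) Cosine series:** $\phi_\alpha(u)=\prod_j e^{-\varsigma\alpha_j^2}\cos(\alpha_j\arccos u_j)$, for any $\varsigma>0$.

A property holds for *almost all factor functions* if it has probability one in each design.

This is the linear model of IKM with factors $\phi_\alpha(U)$ and generic loadings. In (S) and (C) there are infinitely many factors. In those designs, every uniform neighborhood of every continuous function on a compact set has positive probability.

Design (S) with $\varsigma=1/2$ is the Gaussian process latent variable model (Lawrence, 2005) with covariance $e^{u^\top u'}$. In (C) the $\phi_\alpha$ are scaled products of Chebyshev polynomials. After the change of variables $u_j=\cos x_j$, this design is a compact-domain analogue of the squared exponential process.

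**Notation.** For vectors, $|\cdot|$ is the Euclidean norm, and for multi-indices it is the total degree. We write $\|\cdot\|$ for the norm of the sequence space $\ell^2$ and for operator norms. We write $\|\cdot\|_{F_0}$ for the norm of $L^2(F_0)$, and $\hat{\mathbb E}_N$ for sample averages. Suprema over $|u|\le R$ range over complex $u$. Constants $C$ may change from line to line.

### 2.1 Special Example: Polynomial Factors

Let $r=1$, let the errors be Gaussian, and take
$$f_0(u)=u,\qquad f_{-1}(u)=u^3+u,\qquad f_{-2}(u)=u^2 .$$
Since $f_{-1}$ is strictly increasing, one pre-treatment mean already determines $U$. Yet there is no bridge function. For square-integrable $h$, the function $G(z)=\mathbb E h(z+\epsilon_{\mathrm{pre}})$ is entire. The bridge equation $G(u^3+u,u^2)=u$ would therefore hold for complex $u$. At $u=\pm i$ it gives both $G(0,-1)=i$ and $G(0,-1)=-i$.

Now add a third period with $f_{-3}(u)=u^4+u$. There is still no linear bridge function. However, $u=f_{-3}(u)-f_{-2}(u)^2$, so
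$$h(Y_{\mathrm{pre}})=Y_{-3}-Y_{-2}^2+\mathbb E\epsilon_{-2}^2$$
is a bridge function. We will show that both halves of this example are typical, also when the $f_t$ satisfy no algebraic relation.

### 2.2 Existing Approaches and Their Limitations

**Short panels of finite rank.** IKM and Callaway and Karami (2023) obtain $\sqrt N$ inference with fixed $T_0$, but need at least as many pre-treatment periods as linear factors. Polynomial errors-in-variables models also admit $\sqrt N$ estimators when a linear measurement of the latent variable is available (Hausman et al., 1991).

**Long panels.** Athey and Imbens (2025) identify average effects in nonparametric factor models. Feng (2020) and Deaner, Hsiang and Zeleneev (2026) obtain $\sqrt N$ inference. These papers assume much less smoothness than we do, but need the number of periods or proxies to diverge.

**Short nonparametric panels.** Hu and Schennach (2008), Freyberger (2018), Deaner (2018) and Ishimaru (2026) prove identification under completeness conditions. Such conditions are usually considered plausible when each block has at least $r$ measurements. Completeness by itself gives no rate of convergence.

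**Nonparametric bridge functions.** Miao et al. (2018) and Cui et al. (2024) derive existence from a summability condition on the singular system of an unknown operator. Bennett et al. (2023) and Zhang et al. (2023) provide inference when bridge functions are not unique, taking existence and a source-type condition as assumptions. To our knowledge, such conditions have not been derived for an infinite-rank factor model with Gaussian errors. Nor has the required number of proxies been determined.

## 3 Identification via Bridge Functions

**Definition 2 (Bridge Functions).** A function $h$ is a bridge function if $\mathbb E h(Y_{\mathrm{pre}})^2<\infty$ and $\mathbb E[Y_0(0)-h(Y_{\mathrm{pre}})\mid U]=0$ almost surely.

Under Assumption 1, any bridge function gives $\gamma^*=\mathbb E[h(Y_{\mathrm{pre}})\mid A=1]$.

To state the nonlinear counterpart of the rank condition, fix one of two growth scales:
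$$\Lambda(R)=2+R\qquad\text{or}\qquad\Lambda(R)=2+\log(1+R).$$
We use the first for design (S) and the second for (P) and (C). An entire map $g$ is *moderate* if $|g(u)|\le\exp\{\Lambda(|u|)^C\}$ for some $C$ and all $u$. On the first scale this means that $g$ has finite order.

**Definition 3 (Regular Maps).** A moderate map $f:\mathbb C^r\to\mathbb C^T$ with $T>r$ is *regular* if, for some $c,C>0$,
$$|f(u)|\ge\exp\{\Lambda(|u|)^c\}\quad\text{for all large }|u|,\tag{1}$$
$$|f(u)-f(u')|\ge\exp\{-\Lambda(R)^C\}\,|u-u'|\quad\text{for all $R$ and all }|u|,|u'|\le R.\tag{2}$$

On the second scale, a linear map with $T>r$ is regular exactly when it has full column rank, which is the condition of IKM.

The obstruction in Section 2.1 is described by divided differences. For $u,v\in\mathbb C^r$ with $v\neq0$, and $s\in\mathbb C$, put
$$\Delta g(u,v,s)=\frac{g(u+sv)-g(u)}{s},\qquad \Delta g(u,v,0)=Dg(u)v .$$
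A *collision* is a point $(u,v,s)$ at which $\Delta f_{\mathrm{pre}}=0$ and $\Delta f_0\ne0$.

**Theorem 1.** *Let Assumptions 1 and 2 hold.*

*(a) If $f_{\mathrm{pre}}$ is regular and $f_0$ is moderate, there are infinitely many entire bridge functions $h$ for which $h(Y_{\mathrm{pre}})$ has finite moments of all orders.*

*(b) If there is a collision and $\epsilon_{\mathrm{pre}}$ is Gaussian with nonsingular covariance, there is no bridge function.*

The next theorem shows that the number of periods decides which case occurs.

**Theorem 2.** *For almost all factor functions, every $f_t$ is moderate, and the following hold.*

*(a) If $T_0\ge2r+1$, then $f_{\mathrm{pre}}$ is regular. If $T_1\ge2r+1$, then $f_{\mathrm{post}}$ is regular.*

*(b) If $T_0\le2r$, there is a collision.*

The exceptional null set does not depend on the law of $(U,A,\epsilon)$. In the linear model, the linear bridge function is unique when $T_0=r$. Here, with Gaussian errors, bridge functions are nonunique as soon as they exist. The difficulty that led IKM to minimal bridge functions thus cannot be avoided by choosing the number of periods.

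We now turn to learning a bridge function from observed data.

**Assumption 3 (Informative Outcomes).** The maps $f_{\mathrm{pre}}$ and $f_{\mathrm{post}}$ are regular, and $f_0$ is moderate.

By Theorem 2, this holds for almost all factor functions when $T_0,T_1\ge2r+1$. For a vector $y$ of any dimension, define two sequences of weighted monomials, indexed by multi-indices $\beta$:
$$\Phi(y)=\Big(a_{|\beta|}\frac{y^\beta}{\beta!}\Big)_\beta,\qquad \Psi(y)=\Big(\frac1{|\beta|!}\frac{y^\beta}{\beta!}\Big)_\beta,\qquad a_n=\exp\big(-n\,e^{\sqrt{\log(n+1)}}\big).$$
The weights $a_n$ decay faster than any power of $1/n!$ but more slowly than $\exp(-n^{1+c})$ for any $c>0$. They involve no unknown feature of the model. For $\theta\in\ell^2$, let
$$h_\theta=\theta^\top\Phi,\qquad m(O;\theta)=(1-A)\{Y_0-h_\theta(Y_{\mathrm{pre}})\}\,\Psi(Y_{\mathrm{post}}).$$
The confounding that $h_\theta$ fails to remove is
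$$\delta_\theta(u)=f_0(u)-\mathbb E\,h_\theta(f_{\mathrm{pre}}(u)+\epsilon_{\mathrm{pre}}).$$

**Theorem 3.** *Let Assumptions 1–3 hold. The set $\Theta^*=\{\theta\in\ell^2:\mathbb E\,m(O;\theta)=0\}$ is nonempty, and $\theta\in\Theta^*$ if and only if $h_\theta$ is a bridge function. Hence $\gamma^*$ is identified. Moreover, for every $B<\infty$ and $\kappa\in(0,1)$ there is $C$ such that*
$$\sup_{|u|\le R_U}|\delta_\theta(u)|\le C\,\|\mathbb E\,m(O;\theta)\|^{1-\kappa}\qquad\text{whenever }\|\theta\|\le B.\tag{3}$$

Inequality (3) says that the problem is almost well posed. A small violation of the observable moment equations implies almost equally small confounding at every value of $U$. It replaces the completeness and source conditions of earlier work.

## 4 Regularized GMM Estimation

Following IKM, we target the minimal bridge function. Its coefficient $\theta^*_{\min}$ is the element of least norm in the closed affine set $\Theta^*$. With $\lambda_N=(\log N)/N$, let
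$$\hat\theta=\operatorname*{argmin}_{\theta\in\ell^2}\ \|\hat{\mathbb E}_N m(O;\theta)\|^2+\lambda_N\|\theta\|^2,\qquad \hat\gamma=\frac{\hat{\mathbb E}_N[A\,h_{\hat\theta}(Y_{\mathrm{pre}})]}{\hat{\mathbb E}_N[A]}.\tag{4}$$
This is a kernel moment estimator of the type studied by Mastouri et al. (2021), with particular kernels. The minimizer lies in the span of the control units' features $\Phi(Y_{\mathrm{pre}})$, so it solves a finite linear system.

For inference, stack the moments as $\bar m(O;\theta,\gamma)=\big(m(O;\theta),\,A\{h_\theta(Y_{\mathrm{pre}})-\gamma\}\big)$. Let $\hat s^2=\hat{\mathbb E}_N\|\bar m(O;\hat\theta,\hat\gamma)\|^2$, and for $\rho\in(0,1)$ define the interval
$$\mathrm{CI}=\Big\{\gamma:\ \|\hat{\mathbb E}_N\bar m(O;\theta,\gamma)\|^2\le\frac{\hat s^2}{\rho N}\ \text{ for some $\theta$ with }\|\theta-\hat\theta\|\le1\Big\}.$$

**Theorem 4.** *Let Assumptions 1–3 hold. Then $\|\hat\theta-\theta^*_{\min}\|\to0$ in probability, and for every $\kappa>0$,*
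$$\hat\gamma-\gamma^*=O_p(N^{-1/2+\kappa}).$$
*This bound is uniform over all laws $F_1$ on the real ball of radius $R_U$, with the rest of the model held fixed. Moreover $\liminf_N\mathbb P(\gamma^*\in\mathrm{CI})\ge1-\rho$, and $\mathrm{CI}$ has length $O_p(N^{-1/2+\kappa})$.*

Theorem 4 places no restriction on how treatment depends on $U$. The factor $N^\kappa$ can be removed when this dependence is smooth.

**Assumption 4 (Smooth Selection).** Almost surely $\mathbb P(A=0\mid U)>0$ and $\mathbb P(A=1\mid U)/\mathbb P(A=0\mid U)=w(U)$, where $w$ is an unknown real moderate function.

In design (S), this covers logistic selection on any polynomial in $U$. We estimate a second bridge function, for the odds $w$, by exchanging the two blocks of periods. Let $q_\vartheta=\vartheta^\top\Phi$, and define $\hat\vartheta$ as in (4) with $m$ replaced by
$$m'(O;\vartheta)=\{A-(1-A)q_\vartheta(Y_{\mathrm{post}})\}\,\Psi(Y_{\mathrm{pre}}).$$
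Let $\tilde\gamma$ solve $\hat{\mathbb E}_N\xi(O;\hat\theta,\hat\vartheta,\gamma)=0$, where
$$\xi(O;\theta,\vartheta,\gamma)=A\{h_\theta(Y_{\mathrm{pre}})-\gamma\}+(1-A)\,q_\vartheta(Y_{\mathrm{post}})\{Y_0-h_\theta(Y_{\mathrm{pre}})\}$$
is the doubly robust moment function of proximal inference (Cui et al., 2024).

**Theorem 5.** *Let Assumptions 1–4 hold. The equation $\mathbb E\,m'(O;\vartheta)=0$ has a solution of least norm, $\vartheta^*_{\min}$, and*
$$\sqrt N(\tilde\gamma-\gamma^*)\xrightarrow{d}\mathcal N(0,\sigma^2),\qquad\sigma^2=\frac{\mathbb E\,\xi(O;\theta^*_{\min},\vartheta^*_{\min},\gamma^*)^2}{(\mathbb EA)^2}.$$
*The estimator $\hat\sigma^2=\hat{\mathbb E}_N\xi(O;\hat\theta,\hat\vartheta,\tilde\gamma)^2/(\hat{\mathbb E}_NA)^2$ is consistent. If $\sigma>0$, the Wald interval $\tilde\gamma\pm z_{1-\rho/2}\,\hat\sigma/\sqrt N$ has asymptotic coverage $1-\rho$.*

Neither estimator uses sample splitting, the dimension $r$, or the growth scale.

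The absence of a bridge function does not by itself rule out a different method. The next theorem does.

**Theorem 6.** *Let Assumptions 1 and 2 hold, let $\epsilon_{\mathrm{pre}}$ be Gaussian with nonsingular covariance, and suppose there is a collision. Fix the factor functions, the error law, $F_0$ and $\mathbb P(A=1)$, and set $Y_t(1)=0$. Let $\mathcal F$ be the set of laws $F_1$ with $1/2\le dF_1/dF_0\le3/2$. Then for every $\kappa>0$,*
$$\liminf_{N\to\infty}\ \inf_{\check\gamma}\ \sup_{F_1\in\mathcal F}\ \mathbb P\big(|\check\gamma-\gamma^*|\ge N^{-\kappa}\big)\ge\tfrac12 ,$$
*where the infimum is over all estimators.*

Theorems 2, 4 and 6 together give the threshold for estimation.

**Corollary 1.** *Let Assumptions 1 and 2 hold, with nonsingular Gaussian errors and $T_1\ge2r+1$. For almost all factor functions:*

- *if $T_0\ge2r+1$, every rate $N^{-c}$ with $0<c<1/2$ is attainable uniformly over $\mathcal F$;*
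- *if $T_0\le2r$, none of these rates is.*

## 5 Discussions

**Later Periods and Covariates.** The same results apply to any target period $t\ge0$. In place of $Y_{\mathrm{post}}$, use any $2r+1$ other periods whose errors are independent of $(\epsilon_{\mathrm{pre}},\epsilon_t)$. Only the control units' outcomes are needed in those periods. Covariates with finitely many values can be handled by stratification.

**Connections to Negative Controls.** Time plays no role in the proofs. They apply to any two blocks of proxies that measure a confounder nonlinearly with independent additive errors. In this setting, having as many proxies as confounders is not the right guide to the existence of bridge functions. With Gaussian errors, one generically needs more than twice as many.

**Origins of the Techniques.** The link between unbiased estimation under Gaussian noise and entire functions is classical (Stefanski, 1989). The count $2r+1$ is that of Whitney (1936), and almost-everywhere embedding theorems appear in Sauer, Yorke and Casdagli (1991). Capitao-Miniconi and Gassiat (2022) obtain nearly parametric rates under unknown noise for signals on a sphere.

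Holomorphic extension with growth bounds has a long history (Björk, 1974; Demailly, 1982; Yoshioka, 1982; Ortega-Cerdà, Schuster and Varolin, 2006). Our version combines the potential of Skoda (1972) with Hörmander's estimate. Lemma 3 uses auxiliary polynomials, in the spirit of Bombieri and Pila (1989). Lemma 4 adapts the averaging over hyperplanes of Molzon, Shiffman and Sibony (1981). Theorem 6 uses moment matching, as in Lepski, Nemirovski and Spokoiny (1999).

**Limitations.** Entire factor functions are a strong assumption, but some such assumption is needed for bridge functions. If $f_{\mathrm{pre}}$ is entire and the errors are Gaussian, the proof of Theorem 1(b) shows that a bridge function forces $f_0$ to agree almost surely with an entire function.

The threshold is generic. Special models, such as the linear one, need fewer periods. Others, such as $f_t(u)=\exp(V_t^\top u)$ with real $V_t$, violate (1) and are not covered. Necessity is proved for Gaussian errors, and so applies to any method that allows them.

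We do not claim that $T_1\ge2r+1$ is necessary or that $\tilde\gamma$ is efficient. The results are asymptotic, and the constants can be large.

## 6 Conclusions

The number of periods needed to control for unmeasured confounding can be governed by the dimension of the confounder even when the linear rank of the model is infinite. For generic factor functions in the classes studied here, $2r+1$ pre-treatment periods give bridge functions. Equally many post-treatment periods allow the minimal one to be learned, and the causal effect to be estimated at a parametric or nearly parametric rate. Under Gaussian errors, one fewer pre-treatment period makes every polynomial rate impossible.

## Appendix A. Extension from the Factor Manifold

Write $L(z)=\log(e^2+|z|)$. Since $L\ge2$ and $\Lambda\ge2$, constant factors can be absorbed into powers of $L$ or $\Lambda$. Both scales satisfy $\log(2+R)\le\Lambda(R)$, and $\Lambda((2+R)^k)\le\Lambda(R)^{C_k}$ for each $k$. By Cauchy's estimates, derivatives of moderate maps are moderate. A regular $f$ satisfies
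$$\Lambda(|u|)\le L(f(u))^C\quad\text{and}\quad L(f(u))\le\Lambda(|u|)^C\qquad\text{for all }u.\tag{5}$$

**Proposition 1.** *Let $f:\mathbb C^r\to\mathbb C^T$ be real and regular. Let $\mu(x)=L(x)^k$ with $k\ge1$, or $\mu(x)=x^{1/3}$. For every real entire $g$ with $|g(u)|\le\exp\mu(|f(u)|)$, there is a real entire $G$ on $\mathbb C^T$ with*
$$G\circ f=g,\qquad|G(z)|\le\exp\{\mu(|z|+3)+L(z)^C\},$$
*where $C$ depends only on $f$.*

By (1) and (2), $f$ is a proper injective immersion, so $\mathcal M=f(\mathbb C^r)$ is a closed complex submanifold. Let $B(z,s)$ denote open balls, let $c_r$ be the volume of the unit ball of $\mathbb C^r$, and put
$$\nu(z,s)=\frac{\operatorname{vol}(\mathcal M\cap B(z,s))}{c_rs^{2r}},\qquad d(z)=\min\{1,\operatorname{dist}(z,\mathcal M)\}.$$
We abbreviate plurisubharmonic to psh, and use three classical results.

- **Lelong** (Demailly, 2012, Ch. III). For every $z$, $\nu(z,s)$ is nondecreasing in $s$. It is at least $1$ if $z\in\mathcal M$.
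- **Chern–Levine–Nirenberg** (ibid.). If $\Upsilon$ is smooth and psh on $B(0,2R)\subset\mathbb C^r$ with $0\le\Upsilon\le M$, then $\int_{|u|\le R}(i\partial\bar\partial\Upsilon)^r\le CM^r$. By scaling, $C$ depends only on $r$.
- **Hörmander** (1990a, Thm. 4.4.2). Let $\varphi$ be psh on $\mathbb C^T$, and let $\omega$ be a $\bar\partial$-closed $(0,1)$-form with $\int|\omega|^2e^{-\varphi}<\infty$. Then $\bar\partial H=\omega$ has a solution with $\int|H|^2e^{-\varphi}(1+|z|^2)^{-2}\le\int|\omega|^2e^{-\varphi}$.

*Proof of Proposition 1.*

**Step I: Local geometry.** Let $\tau(z)=\exp\{-L(z)^{k_1}\}$ with $k_1$ large. We claim that whenever $B=B(z,2\tau(z))$ meets $\mathcal M$:

(i) there is a holomorphic $p:B\to\mathbb C^r$ with $f(p(\zeta))=\zeta$ on $\mathcal M\cap B$ and $|f\circ p-z|\le1$ on $B$;

(ii) $\nu(z,s)\le1+1/(2T)$ for $s\le2\tau(z)$.

Take $x=f(u_0)\in B$ and $J=Df(u_0)$. By (2), (5) and Cauchy's estimates, there is $M=\exp\{L(z)^C\}$ with two properties. On $B(u_0,1)$, $Df$ is bounded by $M$ and is $M$-Lipschitz. Also $|u-u_0|\le M|f(u)-x|$ whenever $|f(u)-x|\le1$. In particular the pseudoinverse of $J$ satisfies $\|J^+\|\le M$.

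Let $\varrho=\eta M^{-2}$ for a small constant $\eta$. On $B(u_0,\varrho)$ we have $\|Df-J\|\le\eta/M$. The map $W=J^+(f-x)$ thus satisfies $\|DW-I\|\le\eta$. It maps $B(u_0,\varrho)$ biholomorphically onto a set containing $B(0,\varrho/2)$.

Choose $k_1$ so that $4\tau(z)\le\varrho/(2M)$, and set $p(\zeta)=W^{-1}(J^+(\zeta-x))$. If $f(u)\in B$, then $|u-u_0|<\varrho/2$, so $p(f(u))=u$. Also $|f\circ p-z|\le M\varrho+2\tau(z)\le1$. This proves (i).

The orthogonal projection $JJ^+$ is injective on $\mathcal M\cap B$. It preserves at least the fraction $1-2\eta$ of the length of each tangent vector, because $|(Df-J)v|\le\eta|Jv|$. Hence $\nu(z,s)\le(1-2\eta)^{-2r}$, which gives (ii).

**Step II: Volume growth.** For $S\ge1$,
$$\operatorname{vol}(\mathcal M\cap B(0,S))\le S^{2r}L(S)^C.\tag{6}$$
By (5), the set $\{|f|\le S\}$ lies in a ball $\{|u|\le R\}$ with $\Lambda(R)\le L(S)^C$. The psh function $\Upsilon=\log(1+|f|^2/S^2)$ is at most $L(S)^C$ on $B(0,2R)$. Where $|f|\le S$, we have $i\partial\bar\partial\Upsilon\ge i\partial\bar\partial|f|^2/(4S^2)$. The pullback of the volume form of $\mathcal M$ is a constant multiple of $(i\partial\bar\partial|f|^2)^r$. The Chern–Levine–Nirenberg inequality now gives (6).

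**Step III: A psh function with poles on $\mathcal M$.** Define
$$\psi(z)=\frac1{2rc_r}\int_{\mathcal M}\big\{\max(1,|\zeta|)^{-2r}-|z-\zeta|^{-2r}\big\}\,d\mathrm{vol}(\zeta).$$
Let $z\notin\mathcal M$ and $S=4(1+|z|)$. Outside $B(z,S)$ the integrand is $O(|z||\zeta|^{-2r-1})$. By (6), summed over dyadic shells, that part of the integral converges absolutely and is at most $L(z)^C$ in modulus. The integral of the first term over $B(z,S)$ is also at most $L(z)^C$, and so is $\nu(z,S)$. Integration by parts gives
$$\int_{\mathcal M\cap B(z,S)}|z-\zeta|^{-2r}\,d\mathrm{vol}=c_r\nu(z,S)+2rc_r\int_0^S\nu(z,s)\frac{ds}s .$$
Therefore $\big|\psi(z)+\int_0^S\nu(z,s)\,ds/s\big|\le L(z)^C$.

Write $d=d(z)$. For $d<s<1$, Lelong's bound at a nearest point of $\mathcal M$ gives $\nu(z,s)\ge(1-d/s)^{2r}\ge1-2rd/s$. In the other direction, $\nu(z,s)$ vanishes for $s<d$. It is at most $1+1/(2T)$ for $s\le\tau(z)$, and at most $\nu(z,S)$ for $s\le S$. It follows that
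$$\big(1+\tfrac1{2T}\big)\log d(z)-L(z)^C\le\psi(z)\le\log d(z)+L(z)^C.\tag{7}$$

We show that $\psi$ is psh by Skoda's argument. On $\{y\in\mathbb C^T:y\ne0\}$, let $\Omega=-|y|^{-2r}(i\partial\bar\partial|y|^2)^r$. Direct differentiation gives
$$i\partial\bar\partial\Omega=r\,(i\partial\bar\partial\log|y|^2)^{r+1}\ge0 .$$
Pull $\Omega$ back to $(\mathbb C^T\setminus\mathcal M)\times\mathcal M$ by $y=z-\zeta$. Let $0\le\chi\le1$ be smooth, equal to $1$ on $B(0,1)$, and supported in $B(0,2)$. Let $\psi_n$ be $\psi$ with the factor $\chi(\zeta/n)$ inserted in the integrand. Up to an additive constant and a fixed positive factor, $\psi_n$ is the integral of $\chi(\zeta/n)\Omega$ over the fiber $\mathcal M$.

Fiber integration commutes with $i\partial\bar\partial$ and preserves positivity. For $z$ in a compact set, the terms in which a derivative falls on $\chi$ are $O(n^{-2r-2})$ and are supported in $n\le|\zeta|\le2n$. By (6), their integrals tend to zero. Since $\psi_n\to\psi$ locally uniformly off $\mathcal M$, the function $\psi$ is continuous and psh there. By (7) it tends to $-\infty$ at $\mathcal M$, so it is psh on $\mathbb C^T$.

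**Step IV: A smooth extension.** For large $k_1$, $\tau$ is $\frac1{10}$-Lipschitz. There is then a locally finite smooth partition of unity $\chi_j\ge0$, with $\chi_j$ supported in a ball $B(z_j,\tau(z_j))$ and $\sum_j|\nabla\chi_j|\le C/\tau$ (Hörmander, 1990b, Thm. 1.4.10). On $B(z_j,2\tau(z_j))$, let $G_j=g\circ p$ with $p$ from (i) if this ball meets $\mathcal M$, and let $G_j=0$ otherwise. Put $\tilde G=\sum_j\chi_jG_j$. Then $\tilde G\circ f=g$ and $|\tilde G(z)|\le E(z):=\exp\mu(|z|+2)$.

Suppose $z$ lies in the supports of $\chi_i$ and $\chi_j$. On $B(z,\tau(z)/2)$, the difference $G_i-G_j$ is holomorphic, is bounded by $2E(z)$, and vanishes on $\mathcal M$. Hence $|G_i(z)-G_j(z)|\le8E(z)d(z)/\tau(z)$. This follows from Cauchy's estimate if $d(z)<\tau(z)/4$, and is trivial otherwise. Since $\bar\partial\tilde G=\sum_j(G_j-G_i)\bar\partial\chi_j$ at $z$,
$$|\bar\partial\tilde G(z)|\le d(z)E(z)\exp\{L(z)^C\}.\tag{8}$$

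**Step V: Correction.** The weight $\varphi=2(T-r)\psi+2\mu(|z|+2)+L(z)^{k_2}$ is psh, since its last two terms are convex increasing functions of $\log|z|$. By (7) and (8),
$$|\bar\partial\tilde G|^2e^{-\varphi}\le d^{\,1-2(T-r)}\exp\{L^C-L^{k_2}\}.$$
If $\operatorname{dist}(z,\mathcal M)\le s\le1$, then $\operatorname{vol}(\mathcal M\cap B(z,2s))\ge c_rs^{2r}$. Integrating over such $z\in B(0,S)$ shows that they have Lebesgue measure at most $Cs^{2(T-r)}\operatorname{vol}(\mathcal M\cap B(0,S+2))$. Summing over dyadic $s$ gives $\int_{B(0,S)}d^{\,1-2(T-r)}\le\exp\{L(S)^C\}$. For large $k_2$ we thus have $\int|\bar\partial\tilde G|^2e^{-\varphi}\le C$.

Let $H$ be Hörmander's solution of $\bar\partial H=\bar\partial\tilde G$. Then $G=\tilde G-H$ is entire, and $H$ is continuous. By (7), $e^{-\varphi}$ is locally at least a constant times $d^{-2(T-r)}$. This is not integrable near any point of $\mathcal M$, whose real codimension is $2(T-r)$. Hence $H=0$ on $\mathcal M$, and $G\circ f=g$.

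On $B(z,1)$ we have $\varphi\le2\mu(|z|+3)+L(z)^C$. The mean value inequality $|G(z)|^2\le C\int_{B(z,1)}(|\tilde G|^2+|H|^2)$ gives the stated bound. Finally, replace $G(z)$ by $\{G(z)+\overline{G(\bar z)}\}/2$ to make it real. ∎

## Appendix B. Proofs

### B.1 Supporting Lemmas

Let $\epsilon'\in\mathbb R^T$ stand for $\epsilon_{\mathrm{pre}}$ or $\epsilon_{\mathrm{post}}$, and let $\mathcal TG(z)=\mathbb E\,G(z+\epsilon')$. We write $\mathcal T_{\mathrm{pre}}$ or $\mathcal T_{\mathrm{post}}$ when the block matters.

**Lemma 1.** *Under Assumption 1, the following hold for real entire $G$ and for $\theta\in\ell^2$.*

*(a) If $|G|\le\exp(L^k)$ for some $k\ge1$, then $G=\mathcal T(\theta'^\top\Phi)$ for some $\theta'\in\ell^2$.*

*(b) If $|G(z)|\le\exp(2|z|^{1/3})$, then $G=\mathcal T(\vartheta^\top\Psi)$ with $\|\vartheta\|\le C$.*

*(c) $|\mathcal T(\theta^\top\Phi)(z)|\le\|\theta\|\exp\exp\{C(\log L(z))^2\}$.*

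*(d) For every $\eta>0$, $\|\Phi(y)\|+\|\Psi(y)\|\le C_\eta e^{\eta|y|}$. Hence these features, evaluated at untreated outcomes, have finite moments of all orders.*

*Proof.* Let $(x_n)$ be positive with $x_{n+1}/x_n\to0$, and put $\|G\|_x=\sup_\beta|\partial^\beta G(0)|/x_{|\beta|}$. For every $\eta>0$, we have $x_{n+j}\le C_\eta\eta^jx_n$ for all $n,j$. With $|z|_1=\sum_j|z_j|$,
$$|G(z)|\le\|G\|_x\sum_nx_n|z|_1^n/n!\le C_\eta\|G\|_x\,e^{\eta|z|_1}.\tag{9}$$
The same sum, with $x_n=a_n$ or $x_n=1/n!$, bounds $\|\Phi\|$ and $\|\Psi\|$. This proves (d).

The function $\mathbb E\exp(z^\top\epsilon')=\sum_\alpha M_\alpha z^\alpha$ and its reciprocal $\sum_\alpha M'_\alpha z^\alpha$ are holomorphic near $0$. So $|M_\alpha|,|M'_\alpha|\le C^{|\alpha|}$. If $\|G\|_x<\infty$, termwise integration gives
$$\partial^\beta(\mathcal TG)(0)=\sum_\alpha M_\alpha\,\partial^{\alpha+\beta}G(0).$$
Thus $\mathcal T$ is bounded for $\|\cdot\|_x$. So is the operator defined in the same way from $M'_\alpha$. By absolute convergence, the two operators are inverse to each other.

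For (a), apply Cauchy's estimate on the polydisc of radius $\exp(n^{1/k})$, where $n=|\beta|$. It gives
$$|\partial^\beta G(0)|\le C^{n+1}n!\exp(-n^{1+1/k})\le C'2^{-n}a_n.$$
Take $x_n=2^{-n}a_n$. Then $\theta'_\beta=\partial^\beta(\mathcal T^{-1}G)(0)/a_{|\beta|}$ is $O(2^{-|\beta|})$, and so is square summable.

For (b), the radius $(n+1)^3$ gives $|\partial^\beta G(0)|\le C^{n+1}/(n!)^2$. Argue in the same way with $x_n=2^{-n}/n!$.

For (c), we have $\|\mathcal T(\theta^\top\Phi)\|_a\le C\|\theta\|$. Let $l=L(z)+\log T$, so that $|z|_1\le e^l$. Then $a_n|z|_1^n\le1$ for $n\ge n_0=\exp\{(\log l)^2\}$. The sum in (9) with $x=a$ is therefore at most $\exp(1+n_0l)$. ∎

**Lemma 2.** *Under Assumption 2, there is $C_0>0$ such that every polynomial $p$ of degree less than $n$ satisfies*
$$\sup_{|u|\le R}|p(u)|\le(2+R)^{C_0n}\|p\|_{F_0}.\tag{10}$$
*If $g$ is entire, $g_n$ is the sum of its Taylor terms of degree less than $n$, and $R'\ge2R$, then*
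$$\sup_{|u|\le R}|g-g_n|\le2(R/R')^n\sup_{|u|\le R'}|g|.\tag{11}$$

*Proof.* For (10), expand $p$ in the orthonormal product Legendre basis of the cube in Assumption 2. There are at most $n^r$ terms, and each coefficient is at most $C\|p\|_{F_0}$. Each basis function that occurs is at most $\{C(2+R)\}^n$ on $|u|\le R$. For (11), Cauchy's estimate on complex lines bounds the homogeneous term of degree $j$ by $(R/R')^j\sup_{|u|\le R'}|g|$. ∎

The next lemma will give the separation property (2).

**Lemma 3.** *Let $H:\mathbb C^{2r}\to\mathbb C^T$ be moderate, with $T\ge2r+1$. For Lebesgue-almost every $x\in\mathbb R^T$ there is $C$ such that $|x-H(\zeta)|\ge\exp\{-\Lambda(|\zeta|)^C\}$ for all $\zeta$.*

*Proof.* For integers $k\ge3$, define $R_k$ by $\Lambda(R_k)=k$. Then $|H|\le M=\exp(k^C)$ on $|\zeta|\le2R_k$. Let $n=k^{C'}$ for a large integer $C'$, and let $p=\lceil n^{1+1/T}\rceil$.

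Polynomials of degree at most $n$ on $\mathbb C^T$ form a space of dimension at least $n^T/T!$. Requiring $Q\circ H$ to vanish to order $p$ at the origin imposes at most $p^{T-1}\le Cn^{T-1/T}$ linear conditions. So there is such a $Q$ whose largest coefficient has modulus $1$. By (11), $|Q\circ H|\le2^{-p}(CM)^n$ on $|\zeta|\le R_k$.

Fix a cube $\mathcal K\supset[-1,1]^T$. Let $E_k$ be the set of $x\in\mathcal K$ within distance $2^{-p}$ of $H(\{|\zeta|\le R_k\})$. The gradient of $Q$ is at most $(CM)^n$ on the ball of radius $M+1$. So on $E_k$ we have $|Q|\le2^{-p}(CM)^n\le e^{-kn}$, if $C'$ is large.

The inequality of Brudnyi and Ganzburg (1973) states that
$$\sup_{\mathcal K}|P|\le\{4T\operatorname{Leb}(\mathcal K)/\operatorname{Leb}(E)\}^n\sup_E|P|$$
for real polynomials $P$ of degree at most $n$ and sets $E\subset\mathcal K$ of positive measure. Apply it to the real or imaginary part of $Q$ on $\mathbb R^T$, choosing one with a coefficient of modulus at least $1/2$. Its supremum on $\mathcal K$ is at least $C^{-n}$. Thus $\operatorname{Leb}(E_k)\le Ce^{-k}$.

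By the Borel–Cantelli lemma, almost every $x\in\mathcal K$ lies in only finitely many $E_k$. Since $p$ is bounded by a power of $k$, this proves the claim. ∎

The next lemma will produce collisions. It needs no growth condition.

**Lemma 4.** *Let $g_1,\dots,g_T$ be entire on $\mathbb C^r$, with $T\le2r$. For Lebesgue-almost all real polynomials $P_1,\dots,P_T$ of degree at most three, the functions $\Delta(g_t+P_t)$ have a common zero in $\mathcal Z=\mathbb C^r\times(\mathbb C^r\setminus\{0\})\times\mathbb C$.*

*Proof.* Nonzero complex numbers act on $\mathcal Z$ by $(u,v,s)\mapsto(u,\lambda v,s/\lambda)$. This action multiplies every divided difference by $\lambda$.

*Claim.* Let $\mathcal A\subset\mathcal Z$ be an irreducible invariant analytic set of dimension at least two, and let $g$ be entire. Then $\Delta(g+P)$ has a zero on $\mathcal A$ for almost every $P$.

The set of $P$ for which there is a zero is $\sigma$-compact, hence measurable. If the claim fails, there is a compact set $E$ of positive measure such that $\Delta(g+P)$ has no zero on $\mathcal A$ for any $P\in E$. Then
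$$\varphi=\log|v|-\frac1{\operatorname{Leb}(E)}\int_E\log|\Delta(g+P)|\,dP$$
is continuous, psh and invariant on an open neighborhood of $\mathcal A$.

Let $\mathcal N=\max_{|\alpha|\le3}|\Delta(u^\alpha)|$, which is positive on $\mathcal Z$. At a given point, view $|\Delta(g+P)|$ as a function of the coefficient $x$ of a maximizing monomial. It equals $\mathcal N|x-\zeta|$ for some $\zeta\in\mathbb C$. The negative part of $\log|x-\zeta|$ has integral at most $2$ over $x\in\mathbb R$. Since $E$ is bounded, we get $\varphi\le C-\log\mathcal N$ on $\mathcal A_1=\mathcal A\cap\{|v|=1\}$.

Next, $u$ and $s$ are bounded on any subset of $\{|v|=1\}$ on which $\mathcal N$ is bounded. To see this, put $u'=u+sv$ and choose $j$ with $|v_j|\ge r^{-1/2}$. We have
$$\Delta(u_j^2)=v_j(u_j+u_j'),\qquad\Delta(u_j^3)=v_j(u_j^2+u_ju_j'+u_j'^2),\qquad\Delta(u_iu_j)=v_iu_j'+v_ju_i .$$
The first two identities bound $u_j+u_j'$ and $u_ju_j'$. They therefore bound $u_j$, $u_j'$ and $s$. The third then bounds every $u_i$.

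So $\varphi$ tends to $-\infty$ at infinity on $\mathcal A_1$. By invariance, it attains its maximum over $\mathcal A$. By the maximum principle on connected analytic sets (Chirka, 1989), $\varphi$ is constant on $\mathcal A$. Thus $\mathcal N$ is bounded on $\mathcal A_1$, and $\mathcal A_1$ is compact.

Fix $P\in E$. The maps $u$, $v/\Delta(g+P)$ and $s\,\Delta(g+P)$ are holomorphic and invariant on $\mathcal A$. Their components attain their maximum modulus, so they are constant. Then $\mathcal A$ is a single orbit, which has dimension one. This contradiction proves the claim.

Now argue by induction on $t$, starting from $\mathcal Z$ itself. If the first $t<2r$ functions have a common zero, each irreducible component of their common zero set has dimension at least $2r+1-t\ge2$. Each component is invariant, because the acting group is connected. The claim and Fubini's theorem give a common zero of the first $t+1$ functions almost everywhere. ∎

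**Lemma 5.** *In each design of Definition 1, a block $f$ of $T$ factor functions is almost surely moderate. If $T\ge2r+1$, it almost surely satisfies (1).*

*Proof.* In design (P), moderateness is clear. The resultant of the leading forms of any $r$ components is almost surely nonzero. Hence $|f(u)|\ge c|u|^D$ for large $|u|$.

In (S) and (C), $\sum_\alpha\sup_{|u|\le R}|\phi_\alpha|<\infty$ for each $R$, so $f$ is almost surely entire. Let
$$\Sigma(u)^2=\sum_\alpha|\phi_\alpha(u)|^2=\prod_j\Sigma_1(u_j)^2,$$
where $\Sigma_1\ge1$ is the continuous function that corresponds to $r=1$. Comparison with the largest term shows that, as $|x|\to\infty$,
$$\log\Sigma_1(x)\sim\varsigma|x|^{1/\varsigma}\ \text{ in (S)},\qquad\log\Sigma_1(x)\sim(\log|x|)^2/(4\varsigma)\ \text{ in (C)}.$$
For (C) we use $\cos(n\arccos x)=(y^n+y^{-n})/2$, where $x=(y+y^{-1})/2$. So $\Sigma$ grows faster than any polynomial. Also $\log\Sigma(u')/\log\Sigma(u)\to1$ when $|u|\to\infty$ and $|u'-u|$ stays bounded.

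Tile $\mathbb C^r$ by unit cubes, and fix a small $\eta>0$. Consider a cube $\mathcal Q$ far from the origin, and let $S$ be the value of $\Sigma$ at its center. Within distance $1$ of $\mathcal Q$ we have $S^{1-\eta}\le\Sigma\le S^{1+\eta}$. The mean value inequality and Cauchy's estimate give $\mathbb E\sup_{\mathcal Q}(|f|+\|Df\|)^2\le CS^{2+2\eta}$. So this supremum is at most $S^{1+2\eta}$, except with probability $CS^{-2\eta}$.

At each $u$, the real or the imaginary part of $f_t(u)$ is Gaussian with variance at least $\Sigma(u)^2/2$. By independence across $t$,
$$\mathbb P(|f(u)|\le2S^{1/2})\le CS^{-T/2+T\eta}\qquad(u\in\mathcal Q).$$
Cover $\mathcal Q$ by $CS^{r+4r\eta}$ balls of radius $S^{-1/2-2\eta}$ with centers in $\mathcal Q$. If $T\ge2r+1$, then $|f|>2S^{1/2}$ at all centers, except with probability $CS^{-1/2+(4r+T)\eta}$. Together with the derivative bound, this gives $|f|\ge S^{1/2}$ on $\mathcal Q$.

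For small $\eta$ the exceptional probabilities are summable over the cubes. The Borel–Cantelli lemma and the asymptotics of $\Sigma$ give both claims. ∎

### B.2 Proofs in Section 3

*Proof of Theorem 1.* (a) Write $f=f_{\mathrm{pre}}$. By (5), every real moderate $g$ satisfies $|g(u)|\le\exp\{L(f(u))^k\}$ for some $k$. Proposition 1 gives $g=G\circ f$ with $|G|\le\exp(L^C)$. Lemma 1(a) then gives
$$g=(\mathcal T_{\mathrm{pre}}h_\theta)\circ f\qquad\text{for some }\theta\in\ell^2.\tag{12}$$
For $g=f_0$, this $h_\theta$ is a bridge function. It has all moments by Lemma 1(d).

For nonuniqueness, since $T_0>r$ there is a nonzero real affine function $l$ that vanishes on the tangent plane $f(0)+Df(0)\mathbb C^r$. Taylor's formula gives $l\circ f=\sum_{i,j}u_iu_jg_{ij}$ with real moderate $g_{ij}$. Let $G_i$ and $G_{ij}$ be extensions of $u_i$ and $g_{ij}$ as above, and put $G'=l-\sum_{i,j}G_iG_jG_{ij}$. Then $G'\circ f=0$ and $|G'|\le\exp(L^C)$. Also $G'\ne0$, because its gradient at $f(0)$ equals that of $l$. By Lemma 1(a), $G'=\mathcal T_{\mathrm{pre}}h_{\theta'}$ with $\theta'\neq0$. Any multiple of $h_{\theta'}$ can be added to a bridge function.

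(b) Let $\mathbf S$ be the covariance of $\epsilon'=\epsilon_{\mathrm{pre}}$, and let $h$ be a bridge function. Then $\mathbb Eh(z_0+\epsilon')^2<\infty$ for some real $z_0$. With $y=z-z_0$, a change of variables gives, for real $z$,
$$\mathbb Eh(z+\epsilon')=\mathbb E\big[h(z_0+\epsilon')\exp\big(y^\top\mathbf S^{-1}\epsilon'-\tfrac12y^\top\mathbf S^{-1}y\big)\big].\tag{13}$$
By the Cauchy–Schwarz inequality, the right side defines an entire function $G$ of $z$. We have $G\circ f_{\mathrm{pre}}=f_0$ almost everywhere on a real cube, and hence on $\mathbb C^r$. But $\Delta(G\circ f_{\mathrm{pre}})=0$ wherever $\Delta f_{\mathrm{pre}}=0$. This contradicts $\Delta f_0\ne0$ at the collision. ∎

*Proof of Theorem 2.* Moderateness and (1) follow from Lemma 5.

(a) It remains to prove (2) for a block $f$ of $T\ge2r+1$ periods. Condition on all coefficients with $|\alpha|\ne1$. Then $f(u)=g(u)+\sum_ju_jx_j$, where $g$ is moderate and $x_1,\dots,x_r\in\mathbb R^T$ are independent nondegenerate Gaussian vectors.

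Fix $j$, and condition also on $x_i$ for $i\neq j$. On $\{v_j=1\}$ we have $\Delta f=x_j-H$, where
$$H=-\int_0^1Dg(u+tsv)v\,dt-\sum_{i\ne j}v_ix_i .$$
This is a moderate function of the $2r$ variables $\zeta=(u,(v_i)_{i\ne j},s)$. By Lemma 3 and Fubini's theorem, almost surely $|\Delta f|\ge\exp\{-\Lambda(|\zeta|)^C\}$ on $\{v_j=1\}$, for every $j$.

Given $u\neq u'$ of norm at most $R$, choose $j$ to maximize $|u_j'-u_j|$. Set $s=u_j'-u_j$ and $v=(u'-u)/s$. Then $v_j=1$, $|\zeta|\le3R+\sqrt r$, and $|s|\ge|u-u'|/\sqrt r$. Since $f(u')-f(u)=s\,\Delta f$, we obtain (2).

(b) In each design, the $\phi_\alpha$ with $|\alpha|\le3$ are a basis of the polynomials of degree at most three. Condition on the other coefficients and apply Lemma 4. Almost surely, $\Delta f_{\mathrm{pre}}$ has a zero.

Given $f_{\mathrm{pre}}$, fix one such zero. There $\Delta f_0$ is a nonconstant affine function of the coefficients $V_{0,\alpha}$ with $|\alpha|=1$, since $v\neq0$. It is therefore almost surely nonzero. The existence of a collision is a countable union of conditions that are closed under locally uniform convergence, so Fubini's theorem applies. ∎

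*Proof of Theorem 3.* By the independence conditions in Assumption 1,
$$\mathbb E\,m(O;\theta)=\mathbb P(A=0)\,\mathbb E[\delta_\theta(U)\Psi(Y_{\mathrm{post}})\mid A=0].\tag{14}$$
So $\theta\in\Theta^*$ whenever $h_\theta$ is a bridge function, and $\Theta^*\neq\emptyset$ by (12). The converse follows from (3), which we now prove.

Let $\|\theta\|\le B$, $\delta=\delta_\theta$ and $\eta=\|\delta\|_{F_0}$. Write $\Gamma_C(R)=\exp\{C(\log\Lambda(R))^2\}$. Lemma 1(c) and (5) give
$$|\delta(u)|\le\exp\Gamma_C(|u|)\qquad(u\in\mathbb C^r).\tag{15}$$
If $\eta=0$, then $\delta\equiv0$. So assume $\eta>0$.

**Step I: Smallness propagates to complex arguments.** We claim that
$$|\delta(u)|\le\eta^{1-\kappa}\exp\Gamma_{C'}(|u|)\qquad(u\in\mathbb C^r),\tag{16}$$
where $C'$ does not depend on $\theta$. For $\eta\ge1$ this follows from (15).

For $\eta<1$, take $R\ge R_U$. Put $S=2+R$, $k=C_0+C_0/\kappa$ and $E=\exp\Gamma_C(S^{k+1})$. By (11) with $R'=S^{k+1}$, the Taylor polynomial of degree less than $n$ is within $2ES^{-kn}$ of $\delta$ on $|u|\le R$. Applying (10) to that polynomial gives
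$$\sup_{|u|\le R}|\delta|\le S^{C_0n}\eta+4ES^{-C_0n/\kappa}.$$
Choose $n=\lfloor\kappa\log(1/\eta)/(C_0\log S)\rfloor$. The right side is then at most $\eta^{1-\kappa}(1+4ES^{C_0/\kappa})$. The properties of $\Lambda$ stated before (5) give (16).

**Step II: Using $\delta$ as its own test function.** By (5), $\Gamma_{C'}(|u|)\le C+|f_{\mathrm{post}}(u)|^{1/3}$. Apply Proposition 1, with $\mu(x)=x^{1/3}$, to a constant multiple of $\delta/\eta^{1-\kappa}$. This gives $\delta=G\circ f_{\mathrm{post}}$ with $|G(z)|\le C\eta^{1-\kappa}\exp(2|z|^{1/3})$. By Lemma 1(b), there is $\vartheta$ with
$$\|\vartheta\|\le C\eta^{1-\kappa},\qquad\mathbb E[\vartheta^\top\Psi(Y_{\mathrm{post}})\mid U,A=0]=\delta(U).$$
Taking the inner product of (14) with $\vartheta$ yields
$$\mathbb P(A=0)\,\eta^2=\vartheta^\top\mathbb E\,m(O;\theta)\le C\eta^{1-\kappa}\|\mathbb E\,m(O;\theta)\|.$$
So $\eta\le C\|\mathbb E\,m(O;\theta)\|^{1/(1+\kappa)}$. Substituting into (16) gives (3) with exponent $(1-\kappa)/(1+\kappa)$. This exponent takes every value in $(0,1)$ as $\kappa$ varies, which completes the proof. ∎

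### B.3 Proofs in Section 4

*Proof of Theorem 4.* Write $\mathbb E\,m(O;\theta)=b-K\theta$ and $\hat{\mathbb E}_Nm(O;\theta)=\hat b-\hat K\theta$. Here $\hat b$ and $\hat K$ are averages of i.i.d. elements of $\ell^2$ and of the Hilbert–Schmidt operators. These elements have finite second moments by Lemma 1(d). Hence $\|\hat b-b\|+\|\hat K-K\|=O_p(N^{-1/2})$.

Comparing the objective in (4) at $\hat\theta$ and at $\theta^*_{\min}$ gives
$$\|\hat b-\hat K\hat\theta\|^2+\lambda_N\|\hat\theta\|^2\le O_p(N^{-1})+\lambda_N\|\theta^*_{\min}\|^2 .$$
Since $N\lambda_N\to\infty$,
$$\|\hat\theta\|^2\le\|\theta^*_{\min}\|^2+o_p(1),\qquad\|b-K\hat\theta\|=O_p(\lambda_N^{1/2}).\tag{17}$$
Every subsequence has a further subsequence along which, almost surely, $\limsup\|\hat\theta\|\le\|\theta^*_{\min}\|$ and $K\hat\theta\to b$. Along it, every weak cluster point lies in $\Theta^*$ and has minimal norm, so it equals $\theta^*_{\min}$. Weak convergence and the norm bound imply convergence in norm. This proves consistency.

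Uniformly over $\|\theta\|\le B=\|\theta^*_{\min}\|+2$,
$$\frac{\hat{\mathbb E}_N[A\,h_\theta(Y_{\mathrm{pre}})]}{\hat{\mathbb E}_N[A]}-\gamma^*=-\int\delta_\theta\,dF_1+O_p(N^{-1/2}).\tag{18}$$
This holds because the average of $\Phi(Y_{\mathrm{pre}})$ over treated units is $\sqrt N$-consistent in $\ell^2$. The rate for $\hat\gamma$ follows from (3), (17) and (18). It is uniform in $F_1$, since the law of $\hat\theta$ and the constant in (3) do not depend on $F_1$, and the second moments behind (18) are bounded uniformly in $F_1$.

Let $s^2=\mathbb E\|\bar m(O;\theta^*_{\min},\gamma^*)\|^2$. Then $\hat s^2\to s^2$ in probability, and $\mathbb E\|\hat{\mathbb E}_N\bar m(O;\theta^*_{\min},\gamma^*)\|^2=s^2/N$. Coverage follows from Markov's inequality and the consistency of $\hat\theta$. If $s=0$, the moment constraint holds trivially at $(\theta^*_{\min},\gamma^*)$.

With probability tending to one, every pair $(\theta,\gamma)$ admitted in the definition of $\mathrm{CI}$ has $\|\theta\|\le B$. Uniformly over these pairs, $\|b-K\theta\|=O_p(N^{-1/2})$, and $\gamma$ is within $O_p(N^{-1/2})$ of the ratio in (18). The length bound follows from (3) and (18). ∎

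*Proof of Theorem 5.* Put $\delta'_\vartheta=w-(\mathcal T_{\mathrm{post}}q_\vartheta)\circ f_{\mathrm{post}}$. Since $\mathbb E[A\mid U,\epsilon]=w(U)\,\mathbb E[1-A\mid U,\epsilon]$,
$$\mathbb E\,m'(O;\vartheta)=\mathbb P(A=0)\,\mathbb E[\delta'_\vartheta(U)\Psi(Y_{\mathrm{pre}})\mid A=0].$$
This is (14) with the two blocks exchanged and with $w$ in place of $f_0$. The proofs of (12) and (3) used only that $f_0$ is real and moderate, so they apply here, as does the argument for (17). Hence $\vartheta^*_{\min}$ exists, and $\hat\vartheta\to\vartheta^*_{\min}$ in probability. Moreover $\|\delta'_{\hat\vartheta}\|_{F_0}$ and $\|\delta_{\hat\theta}\|_{F_0}$ are both $O_p(N^{-1/3})$.

For fixed $(\theta,\vartheta)$,
$$\begin{aligned}\mathbb E\,\xi(O;\theta,\vartheta,\gamma^*)&=-\mathbb E[A\,\delta_\theta(U)]+\mathbb E[(1-A)\{w(U)-\delta'_\vartheta(U)\}\delta_\theta(U)]\\&=-\mathbb E[(1-A)\,\delta'_\vartheta(U)\,\delta_\theta(U)].\end{aligned}$$
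This vanishes at $(\theta^*_{\min},\vartheta^*_{\min})$ and is $O_p(N^{-2/3})$ at $(\hat\theta,\hat\vartheta)$.

The map $(\theta,\vartheta)\mapsto(\hat{\mathbb E}_N-\mathbb E)\,\xi(O;\theta,\vartheta,\gamma^*)$ is affine in each argument. Its coefficients are centered Hilbert space averages, with norms $O_p(N^{-1/2})$. So it changes by $o_p(N^{-1/2})$ between $(\theta^*_{\min},\vartheta^*_{\min})$ and $(\hat\theta,\hat\vartheta)$. Therefore
$$\hat{\mathbb E}_N[A]\,(\tilde\gamma-\gamma^*)=\hat{\mathbb E}_N\xi(O;\hat\theta,\hat\vartheta,\gamma^*)=\hat{\mathbb E}_N\xi(O;\theta^*_{\min},\vartheta^*_{\min},\gamma^*)+o_p(N^{-1/2}),$$
and the central limit theorem applies.

Finally, $|\xi(O;\hat\theta,\hat\vartheta,\tilde\gamma)-\xi(O;\theta^*_{\min},\vartheta^*_{\min},\gamma^*)|$ is bounded by $o_p(1)$ times a fixed square-integrable function of $O$. Hence $\hat\sigma^2\to\sigma^2$ in probability, and Slutsky's theorem gives the coverage. ∎

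*Proof of Theorem 6.* For real entire $g$, define $\mathcal Lg=\operatorname{Re}(\Delta g/\Delta f_0)$, evaluated at the collision. Then $\mathcal Lf_0=1$, and $\mathcal L(G\circ f_{\mathrm{pre}})=0$ for every real entire $G$. Also $|\mathcal Lg|\le C\sup_{|u|\le R_0}|g|$ for some $R_0\ge R_U$.

For $n\ge1$, let $p_n$ be the real polynomial of degree less than $n$ such that $\int p\,p_n\,dF_0=\mathcal Lp$ for all real polynomials $p$ of degree less than $n$. Then $\int p_n\,dF_0=\mathcal L1=0$. Since $\|p_n\|^2_{F_0}=\mathcal Lp_n$, two applications of (10) give $\sup_{|u|\le R_0}|p_n|\le C_1^n$ for some $C_1\ge2$. By (11), for real entire $g$ and $R\ge2R_0$,
$$\Big|\int g\,p_n\,dF_0-\mathcal Lg\Big|\le C\,(C_1R_0/R)^n\sup_{|u|\le R}|g|.\tag{19}$$

Define $F_\pm\in\mathcal F$ by $dF_\pm=(1\pm C_1^{-n}p_n/2)\,dF_0$. Apply (19) with $g=f_0$ and $R=2C_1R_0$. For large $n$, the two values of $\gamma^*$ differ by
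$$C_1^{-n}\int f_0\,p_n\,dF_0\ge C_1^{-n}/2 .$$

The two models differ observably only in the law of $Y_{\mathrm{pre}}$ among treated units. For measurable $h$ with $0\le h\le1$, formula (13) with $z_0=0$ shows that $\mathbb Eh(z+\epsilon_{\mathrm{pre}})$ extends to a real entire function $G$ with $|G(z)|\le\exp(C|z|^2)$. The constant does not depend on $h$. Apply (19) to $g=G\circ f_{\mathrm{pre}}$. For every $R\ge2R_0$, the total variation distance between the two laws of one observation is then at most $C_R(R_0/R)^n$.

Choose $R$ so large that $2\log C_1/\log(R/R_0)<\kappa$, and set $n=\lceil2\log N/\log(R/R_0)\rceil$. The two laws of the whole sample are within $C_R/N$ in total variation. For large $N$, the two values of $\gamma^*$ differ by more than $2N^{-\kappa}$. Any estimator therefore errs by at least $N^{-\kappa}$, with probability at least $(1-C_R/N)/2$, under one of the two laws. ∎
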